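# The Complexity of Expected Sensitivity for Finite-State Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic program is *expected α-sensitive* if its runs on any two inputs can be coupled so that the mean distance between the outputs is at most α times the distance between the inputs. Barthe, Espitau, Grégoire, Hsu and Strub gave a logic, EpRHL, for proving this property. We ask how hard the property is to decide. Our programs have Boolean variables and output integer vectors, written in binary and compared in an $\ell_p$ norm, with $p$ rational or infinite. The dimension and the word length are part of the instance.

Our main result is that the problem is PSPACE-complete *without loops and with an inverse-polynomial margin*. For every $\gamma>0$, it is PSPACE-hard to tell whether a loop-free program of size $N$ has sensitivity at most $1-N^{-\gamma}$ or at least $1+N^{-\gamma}$. The proof uses noise at widely separated scales to make a single transport problem evaluate an interactive proof.

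With one geometric loop, the exact problem is EXPTIME-hard. It is EXPTIME-complete for the $\ell_1$, $\ell_\infty$ and Hamming distances, as is validity of EpRHL and pRHL judgments with assertions and distances given by circuits. We derive conditional lower bounds on proof size for sound sensitivity logics.

## 1 Introduction

*Expected sensitivity* extends Lipschitz continuity to probabilistic programs [3]. For distributions $\mu,\nu$ on a normed space, let $W(\mu,\nu)$ be the least value of $\mathbb E\|Y-Y'\|$ over all couplings of $Y\sim\mu$ and $Y'\sim\nu$. The sensitivity of a program $s$ is

$$\mathrm{sens}(s)=\max_{x\ne x'}\frac{W(s(x),s(x'))}{\|x-x'\|}.$$

Upper bounds on this number yield stability of learning algorithms. Bounds below 1 yield rapid mixing of Markov chains.

To prove such a bound in EpRHL, the user supplies a coupling and the logic checks its cost. This raises a question: *how much of the difficulty lies in the choice of coupling?* In particular, if we could compute any probability or expectation of the program for free, would it be easy to decide whether a good coupling exists?

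For the discrete distance on outputs the answer is yes. Then $W$ is total variation, which has a closed formula, and expected sensitivity is $(0,\delta)$-differential privacy. That problem lies in the counting hierarchy $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$ for loop-free Boolean programs [11], and in PSPACE for programs with loops [6]. The examples in [3] use the Euclidean, $\ell_1$ and Hamming distances. For these we show that the answer is no, unless complexity classes collapse.

### 1.1 Loop-Free Programs

Sensitivity proofs usually have some slack. For instance, the bound in [3] for the Glauber dynamics is below 1 by an inverse polynomial. The relevant problem is therefore to separate contraction from expansion with such a margin.

We prove that this is PSPACE-hard for every $\ell_p$ norm with $p$ rational or infinite, even for loop-free programs with one input bit. The hard programs output polynomially many integers of polynomially many bits. The problem has no visible alternation: the program runs in polynomial time, and a coupling may inspect all its coins at once. We show that the geometry of the outputs can impose an order of play on the coupling.

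### 1.2 Programs with Loops

As long as there is a margin, almost surely terminating loops do not make the problem harder. The exact problem, however, becomes EXPTIME-hard, and so provably has no polynomial-time algorithm. One loop with less than one expected iteration suffices.

| Output distance | Loop-free | With loops |
|---|---|---|
| Discrete [6, 11] | in CH | in PSPACE |
| $\ell_p$, margin $N^{-\gamma}$ | **PSPACE-complete** | PSPACE-complete |
| $\ell_1$ or $\ell_\infty$, exact | PSPACE-complete | **EXPTIME-complete** |

### 1.3 Outline and Core Contributions

We begin with an example (§2) and the definitions (§3). The contributions are:

- PSPACE-hardness with an inverse-polynomial margin, for loop-free programs under $\ell_p$ norms (§4).
- EXPTIME-hardness of exact sensitivity and of pRHL validity, for programs with one loop (§5).
- Matching upper bounds, assembled from known algorithms (§6).
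- Conditional lower bounds on proof size (§7).

Related work is in §8 and open problems are in §9.

## 2 Trading Mass Between Branches

Let $x$ be an input bit, fix a sign $\sigma=\pm1$, and write $[M]=\{0,\dots,M-1\}$. Consider this program:

```
k ←$ [M];  c ←$ {0,1};
if c = 0 then return (2k + σx, 0) else return (2k + 2x, L)
```

Using the same coins in both runs costs 1 in the first branch and 2 in the second, so $3/2$ on average. If $\sigma=1$ this is optimal, since the mean output moves by $3/2$.

If $\sigma=-1$ there is another option. In the first branch, move each point by $+1$ instead of $-1$. This leaves one unmatched source at the right end and one unmatched target at the left end. In the second branch, do not move at all. This leaves a source at the left end and a target at the right end. Matching the leftovers *across* the branches gives total cost at most

$$\frac12+\frac{L+1}{M}.$$

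Two features of this example drive the main proof. First, a branch can reverse its direction of motion at no extra cost, and so do work for another branch. Second, this trade helps only if the branches are close compared with the range of the noise, that is, if $L\ll M$.

With many coordinates, each coordinate can have its own noise range. It then sees some branches as separate and others as the same. We use this to control which coins each coordinate knows.

## 3 Expected Sensitivity as a Decision Problem

**Programs.** We use pWhile with Boolean variables and fair coins. Designated variables hold the input and the output, which are integer vectors in binary. When computing $s(x)$, all other variables start at false. We write $N$ for the size of the program. Circuits can be written as loop-free code, so we use polynomial-time operations freely. When discussing $\mathrm{sens}(s)$, we assume that $s$ terminates almost surely.

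**Distances.** Throughout, $p\in[1,\infty]$ is fixed and is rational or infinite, and $\|\cdot\|$ is the $\ell_p$ norm. Thus $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$. For finitely supported $\mu,\nu$ on $\mathbb R^d$, Kantorovich–Rubinstein duality [22] gives

$$W(\mu,\nu)=\max\{\mathbb E_\nu\varphi-\mathbb E_\mu\varphi\ :\ \varphi:\mathbb R^d\to\mathbb R\text{ is 1-Lipschitz}\}.\tag{1}$$

To prove a lower bound on $W$, it suffices to define $\varphi$ on the two supports.

**Rescaling.** Multiplying the output by a positive integer $a$ multiplies the sensitivity by $a$. Keeping the output with probability $\pi$, and returning 0 otherwise, multiplies it by exactly $\pi$, by (1).

**Judgments.** An EpRHL judgment $\{\Phi;\mathfrak d\}\ s_1\sim_f s_2\ \{\Psi;\mathfrak d'\}$ is *valid* if, for all memories $(m_1,m_2)$ satisfying $\Phi$, the two output sub-distributions have a coupling that is supported in $\Psi$ and satisfies $\mathbb E\,\mathfrak d'\le f(\mathfrak d(m_1,m_2))$. Assertions and rational-valued distances are given by circuits, and $f$ is affine with non-negative rational coefficients. A pRHL judgment [4] is the case in which both distances are zero.

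## 4 Loop-Free Programs

**Theorem 4.1.** Fix $\gamma>0$. For loop-free programs $s$ of size $N$ with one input bit, it is PSPACE-hard to distinguish $\mathrm{sens}(s)\le1-N^{-\gamma}$ from $\mathrm{sens}(s)\ge1+N^{-\gamma}$.

We first turn a quantified Boolean formula into a system of linear inequalities whose unknowns are chosen in stages. We then compile the system into a program.

### 4.1 Staged Systems

**Definition 4.2.** A *staged system* has a size parameter $J\ge2$, which is a power of two, and the following data.

- A random *scenario* $\omega=(\omega_1,\dots,\omega_S)$ with independent entries. Each $\omega_t$ is uniform on $[q_t]$, where $q_t\le J$ is a power of two and $q_S=J$. The scenario is a *goal* if $\omega_S=0$.
- A set of $m\le J$ coordinates, each with a *stage* $\tau(i)\in\{0,\dots,S-1\}$.
- A circuit computing a vector $v=v(\omega)\in\{-1,0,1\}^m$.

A vector $\xi=\xi(\omega)\in\mathbb R^m$ is *adapted* if each $\xi_i$ depends only on $\omega_1,\dots,\omega_{\tau(i)}$. The system is

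- *feasible* if some adapted $\xi\in\{0,1\}^m$ has $\langle\xi,v\rangle\ge0$ in every scenario, and $\langle\xi,v\rangle=1$ in every goal;
- *refutable* if some $\lambda=\lambda(\omega)\in[0,1]$ equals 1 in every goal, and satisfies $\mathbb E[\lambda\langle\xi,v\rangle]=0$ for every adapted $\xi$.

We obtain such systems from the proof of IP = PSPACE by Shamir [17] and Shen [18]. We need its constant-degree form, also used in [5], and recall the construction.

**Lemma 4.3.** From a closed quantified Boolean formula one can compute in polynomial time a polynomially bounded $T\ge1$, and a field $\mathbb F$ whose size $q$ is a power of two with $6T\le q<12T$, such that the following holds. Let $A$ be the set of univariate polynomials of degree at most 3 over $\mathbb F$. There are values $c_h\in\mathbb F$ for $h\in\mathbb F^{\le T}$, and polynomials $a_h\in A$ and maps $\sigma_h:A\to\mathbb F$ for $h\in\mathbb F^{<T}$, such that:

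1. $c_\emptyset\in\{0,1\}$ is the truth value of the formula;
2. $\sigma_h(a_h)=c_h$, and $a_h(r)=c_{hr}$ for all $r\in\mathbb F$;
3. $\sigma_h(a)$, and $c_h$ for $|h|=T$, are computable in polynomial time;
4. $|\sigma_h^{-1}(c)|$ depends only on $|h|$ and $c$.

*Proof.* Write the formula as $Q_1x_1\cdots Q_nx_n\,\psi$, with $\psi$ in CNF. We may assume that each variable occurs at most three times: replace its occurrences by fresh innermost existential copies, tied to it by a cycle of implications. Then $\psi$ arithmetizes to a polynomial $P$ of degree at most 3 in each variable.

Interpret the quantifiers, and define linearization, by

$$\forall_xP=P|_{x=0}\,P|_{x=1},\qquad \exists_xP=1-(1-P|_{x=0})(1-P|_{x=1}),$$

$$R_xP=(1-x)P|_{x=0}+xP|_{x=1}.$$

Let $O_1\cdots O_T$ be the operator sequence in which each $Q_ix_i$ is followed by $R_{x_1}\cdots R_{x_i}$. Put $P_T=P$ and $P_{t-1}=O_tP_t$. Linearization preserves values at Boolean points, so $P_0$ is the truth value. Quantifiers are applied only to multilinear polynomials, so all individual degrees stay at most 3.

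A history $h=(r_1,\dots,r_t)$ assigns $r_j$ to the variable of $O_j$, with later assignments overriding earlier ones. Let $c_h$ be the value of $P_t$ under this assignment. Let $a_h$ be $P_{t+1}$ as a polynomial in the variable of $O_{t+1}$, with the other variables fixed by $h$. According to the type of $O_{t+1}$, let $\sigma_h(a)$ be

$$a(0)a(1),\qquad 1-(1-a(0))(1-a(1)),\qquad\text{or}\qquad(1-\rho)a(0)+\rho\,a(1),$$

where $\rho$ is the value that $h$ assigns to that variable. Items 1–3 follow. For item 4, the first two maps do not depend on $h$, and the third is a nonzero linear functional. ∎

**Proposition 4.4.** From a closed quantified Boolean formula one can compute in polynomial time a staged system, with polynomially bounded $J$, that is feasible if the formula is true and refutable if it is false. Moreover, the number

$$B=\mathbb E\big[\|v\|\cdot\mathbf 1[\omega\text{ is not a goal}]\big]$$

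lies in $[1/J,J]$ and can be computed to polynomially many bits in polynomial time.

*Proof.* Take a coordinate $o$ of stage 0, and a coordinate $(t,a)$ of stage $t-1$ for each $1\le t\le T$ and $a\in A$. So $m=1+Tq^4$. Write $e_i$ for the unit vectors.

A scenario is $(r_1,\dots,r_T,j)$. The $r_t$ range over $\mathbb F$, identified with $[q]$, and $j$ selects $v$ from a list of *tests*. Write $h_t=(r_1,\dots,r_t)$. For $c\in\mathbb F$, define

$$\mathrm{in}_{0,c}=\mathbf 1[c=1]\,e_o,\qquad \mathrm{in}_{t,c}=\sum_{a:\ a(r_t)=c}e_{t,a}\quad(1\le t\le T),$$

$$\mathrm{out}_{T,c}=\mathbf 1[c=c_{h_T}]\,e_o,\qquad \mathrm{out}_{t,c}=\sum_{a:\ \sigma_{h_t}(a)=c}e_{t+1,a}\quad(0\le t<T).$$

The list of tests contains:

- the goal test $e_o$, in position 0;
- two copies of each *claim test* $\mathrm{out}_{t,c}-\mathrm{in}_{t,c}$, for $0\le t\le T$ and $c\in\mathbb F$;
- two copies of each *sign test* $e_{t,a}$;
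- zero vectors, to bring the length to the next power of two, $J$.

Then $J\ge m$ and $J\ge q$. The sum defining $\mathrm{in}_{t,c}$ for $t\ge1$ has $q^3$ terms. Together with item 4 of Lemma 4.3, this shows that the multiset of support sizes of the tests does not depend on $h_T$. So $B$ can be computed from the list at any one history. The bounds on $B$ hold because $\|v\|\le m$ and sign tests have norm 1.

*True formula.* Put $\xi_o=1$ and $\xi_{t,a}=\mathbf 1[a=a_{h_{t-1}}]$. This vector is adapted. By items 1 and 2,

$$\langle\xi,\mathrm{in}_{t,c}\rangle=\mathbf 1[c=c_{h_t}]=\langle\xi,\mathrm{out}_{t,c}\rangle .$$

So claim tests evaluate to 0, sign tests to 0 or 1, and the goal test to 1.

*False formula.* Let $\kappa=1-3/q$, so that $\kappa^T\ge1/2$. Set $\lambda=1$ on the goal test and $\lambda=0$ on the padding. On the other tests, with $h=h_{t-1}$ in the second line, set

$$\lambda(\text{claim }t,c)=\tfrac12\kappa^{-t}\,\mathbf 1[c\ne c_{h_t}],$$

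$$\lambda(\text{sign }t,a)=\tfrac12\kappa^{-t}\Big(\Pr_r[a(r)\ne a_h(r)]-\kappa\,\mathbf 1[\sigma_h(a)\ne c_h]\Big).$$

If $\sigma_h(a)\ne c_h$ then $a\ne a_h$, and the two polynomials agree in at most three points. Hence all these values lie in $[0,1]$.

Now sum $\lambda v$ over the list. In coordinate $o$, the goal test contributes 1. The two copies of claim test $(0,1)$ contribute $-1$, because $c_\emptyset=0$. The vector $\mathrm{out}_{T,c}$ is nonzero only when its weight is zero. So this coordinate of the sum vanishes.

Coordinate $(t,a)$ occurs in the claim tests $(t-1,\sigma_h(a))$ and $(t,a(r_t))$, and in its own sign test. Their contributions add up to

$$\kappa^{-t}\Big(\Pr_r[a(r)\ne a_h(r)]-\mathbf 1[a(r_t)\ne a_h(r_t)]\Big).$$

This has mean zero given $h$. For adapted $\xi$, the entry $\xi_{t,a}$ is a function of $h$. Therefore $\mathbb E[\lambda\langle\xi,v\rangle]=0$. ∎

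### 4.2 From Systems to Programs

Given a staged system, put

$$\Lambda=16J^5,\qquad M_t=\Lambda^{2(S-t)},\qquad L_t=\Lambda M_t.$$

The sequence $M_0,L_1,M_1,\dots,L_S,M_S=1$ decreases by a factor $\Lambda$ at each step. We record the scenario as the point $y(\omega)=(L_1\omega_1,\dots,L_S\omega_S)$. On input bit $x$, the program runs as follows.

```
sample the scenario ω;
u_i ←$ [M_τ(i)]  for each coordinate i;
b ←$ {0,1};
g ← if ω is a goal then 2 else 1;
z ← 4u + (2b + g·x)·v(ω);
return (z, y(ω))
```

All numbers have $O(S\log J)$ bits, so this is loop-free code of polynomial size. Let $\mu_0,\mu_1$ be its output distributions on $\mathbb Z^{m+S}$, and let $B$ be defined as in Proposition 4.4.

The noise in coordinate $i$ is much narrower than the spacing of $\omega_1,\dots,\omega_{\tau(i)}$, and much wider than the spacing of the later entries. The next lemma shows that the average slope of *any* Lipschitz function is therefore almost adapted.

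**Lemma 4.5 (Slopes are adapted).** Let $\varphi:\mathbb R^{m+S}\to\mathbb R$ be 1-Lipschitz, and put $F_\omega(\delta)=\mathbb E_u\,\varphi(4u+\delta,y(\omega))$. There is an adapted $\xi$ such that, in every scenario,

$$\big|F_\omega(4v)-F_\omega(0)-4\langle\xi,v\rangle\big|\le J^{-3}.$$

*Proof.* Fix a coordinate $i$ of stage $t$, and let $D_i(\omega,\delta)=F_\omega(\delta+4e_i)-F_\omega(\delta)$. The average over $u_i$ telescopes:

$$D_i(\omega,\delta)=\frac1{M_t}\,\mathbb E_u\big[\varphi(4u^++\delta,y(\omega))-\varphi(4u^-+\delta,y(\omega))\big].$$

Here $u^+$ and $u^-$ are $u$ with entry $i$ replaced by $M_t$ and by 0. Hence $D_i$ is $(2/M_t)$-Lipschitz in $(\delta,y(\omega))$.

Let $\bar\omega$ be $\omega$ with all entries after position $t$ set to zero. Define $\xi_i(\omega)=D_i(\bar\omega,0)/4$. Then $\xi$ is adapted. For $\|\delta\|_\infty\le4$,

$$|D_i(\omega,\delta)-4\xi_i(\omega)|\le\frac2{M_t}\Big(4J+J\sum_{t'>t}L_{t'}\Big)\le\frac{12JL_{t+1}}{M_t}=\frac{12J}{\Lambda}.$$

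Walk from 0 to $4v$ one coordinate at a time. Step $i$ changes $F_\omega$ by $v_iD_i(\omega,\delta)$ for some $\delta$ with $\|\delta\|_\infty\le4$. The total error is at most $12J^2/\Lambda\le J^{-3}$. ∎

**Proposition 4.6.** If the system is refutable, then $W(\mu_0,\mu_1)\le B+\frac12J^{-3}$.

*Proof.* Let $\varphi$ be 1-Lipschitz, and take $F=F_\omega$ and $\xi$ from Lemma 4.5. Then $\mathbb E_{\mu_1}\varphi-\mathbb E_{\mu_0}\varphi=\mathbb E_\omega G$, where

$$G=\tfrac12\big[F(gv)+F((g+2)v)-F(0)-F(2v)\big].$$

We bound $G$ in two ways, corresponding to the two directions of motion in §2. Since $F$ is 1-Lipschitz, pairing $gv$ with 0 and $(g+2)v$ with $2v$ gives

$$G\le g\|v\|.$$

Alternatively,

$$\begin{aligned}G&=\tfrac12[F(gv)-F(2v)]+\tfrac12[F((g+2)v)-F(4v)]+\tfrac12[F(4v)-F(0)]\\&\le(2-g)\|v\|+2\langle\xi,v\rangle+\tfrac12J^{-3}.\end{aligned}$$

Combine the two bounds with weights $1-\lambda$ and $\lambda$. Outside goals $g=1$. In goals $g=2$ and $\lambda=1$. In both cases,

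$$G\le\|v\|\cdot\mathbf 1[\omega\text{ is not a goal}]+2\lambda\langle\xi,v\rangle+\tfrac12J^{-3}.$$

The middle term has mean zero because $\xi$ is adapted. The claim follows from (1). ∎

**Proposition 4.7.** If the system is feasible, then $W(\mu_0,\mu_1)\ge B+J^{-3}$.

*Proof.* Let $\xi$ witness feasibility, and put $\theta=1/(2J^2)$. For every $\Delta\in\mathbb R^m$,

$$\theta|\langle\xi,\Delta\rangle|\le\|\Delta\|_\infty/(2J).\tag{2}$$

Let $\chi(z)=1$ if $z$ has an odd entry, and $\chi(z)=0$ otherwise. On the union of the two supports, define

$$\varphi(z,y(\omega))=\theta\langle\xi,z\rangle+\chi(z)\big(\|v\|-\theta\langle\xi,v\rangle\big),$$

with $\xi$ and $v$ evaluated at $\omega$. The second summand lies in $[0,J]$.

Fix the coins and change $x$ from 0 to 1. Outside goals, $\varphi$ grows by $\|v\|$. In a goal, all entries of $z$ stay even and $\varphi$ grows by $2\theta$. Thus

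$$\mathbb E_{\mu_1}\varphi-\mathbb E_{\mu_0}\varphi=B+2\theta/J=B+J^{-3}.$$

It remains to check that $\varphi$ is 1-Lipschitz. Take points $(z,y(\omega))$ and $(z',y(\omega'))$, and put $\Delta=z'-z$.

*Same scenario, with $\chi(z)=\chi(z')$.* This follows from (2).

*Same scenario, with $\chi(z)=0$ and $\chi(z')=1$.* Then $v\ne0$, and $\Delta=\pm v+4k$ for some $k\in\mathbb Z^m$. Put $K=\|k\|_\infty$. The change in $\varphi$ is

$$\big(\|v\|+\theta\langle\xi,\pm v-v\rangle\big)+4\theta\langle\xi,k\rangle.$$

The bracket lies in $[0,\|v\|]$, by (2) and because $\langle\xi,v\rangle\ge0$. So the change has absolute value at most $\|v\|+2K/J$.

We claim that $\|\Delta\|\ge\|v\|+2K/J$. This is clear if $K=0$. Otherwise, let $n\le J$ be the size of the support of $v$. The vector $\Delta$ is odd on that support, and it has an entry of absolute value at least $4K-1\ge1+2K$. So its $n$ largest absolute values have average at least $1+2K/n$. The power mean inequality gives

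$$\|\Delta\|\ge n^{1/p}(1+2K/n)\ge\|v\|+2K/J.$$

*Different scenarios.* Let $t$ be the first position where they differ, and let $\rho$ be the distance between the two points. Then $\rho\ge L_t$ and $\rho\ge\|\Delta\|_\infty$. Since $\xi$ is adapted, $\xi(\omega)$ and $\xi(\omega')$ differ only in coordinates of stage at least $t$. In those coordinates $|z'_i|\le4M_t$. So the change in $\varphi$ is at most

$$\theta|\langle\xi(\omega),\Delta\rangle|+\theta|\langle\xi(\omega')-\xi(\omega),z'\rangle|+J\le\frac\rho2+2M_t+J\le\frac\rho2+\frac{L_t}2\le\rho.\qquad∎$$

### 4.3 Proof of Theorem 4.1

Given a quantified Boolean formula, build the system of Proposition 4.4 and the program of §4.2. Multiply the output by $J^3$, and put $R=J^3B+3/4$, so that $2\le R\le2J^4$. By Propositions 4.6 and 4.7, the sensitivity is at most $R-1/4$ if the formula is false, and at least $R+1/4$ if it is true.

Let $\eta=1/(8J^4)\le1/(4R)$. Compute a dyadic probability $\pi$ with $|\pi R-1|\le\eta/4$, and keep the output with probability $\pi$. The sensitivity is now at most $(1-\eta)(1+\eta/4)\le1-\eta/2$, or at least $(1+\eta)(1-\eta/4)\ge1+\eta/2$. Finally, pad with `skip` until $N^{-\gamma}\le\eta/2$. The size remains polynomial. ∎

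*Remark.* The theorem also holds for one step of a Markov chain. Give the input the same type as the output, and let $x$ be the parity of its first entry. This does not change the sensitivity.

## 5 Programs with One Loop

**Theorem 5.1.** The following problems are EXPTIME-hard, even for always-terminating programs with one loop and less than one expected iteration:

1. deciding validity of a pRHL judgment;
2. deciding whether $\mathrm{sens}(s)\le1$, for one input bit and outputs in $\{0,1,2\}^d$ under the $\ell_p$ norm;
3. the same problem for output bit strings under the Hamming distance.

We reduce from succinct circuit value, which is EXPTIME-complete [15, Ch. 20]. An instance is a Boolean circuit with constant inputs and gates $1,\dots,G$ in topological order. The number $G$ is given in binary, and a small circuit computes the type and predecessors of each gate. The question is whether gate $G$ has value 1.

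### 5.1 Circuits as Cuts

Write each gate as the majority of three *literals*, where a literal is a constant or a possibly negated earlier gate. This covers AND, OR and NOT.

Build a graph with terminals $\mathbf 0,\mathbf 1$ and a vertex $(j,\sigma)$ for each gate $j$ and each $\sigma\in\{0,1\}^3$. The terminals represent the constants, $(j,000)$ represents gate $j$, and $(j,111)$ represents its negation. For $k=1,2,3$, the $k$th *parent* of $(j,\sigma)$ is the vertex representing the $k$th literal of gate $j$, negated if $\sigma_k=1$.

A *labelling* gives each vertex a bit, with 0 on $\mathbf 0$ and 1 on $\mathbf 1$. In the *correct* labelling, every non-terminal carries the majority of its parents. Majority commutes with negation, so this labelling gives every literal its value in the circuit.

We sample an edge $(u,v)$ as follows.

```
j ← 1;  c ←$ [8];
while c = 0 ∧ j ≤ G do (j ← j + 1;  c ←$ [8]);
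if j ≤ G then
    σ ←$ {0,1}³;  k ←$ [4];  u ← (j,σ);
    v ← if k = 0 then u else the k-th parent of u
else
    u ← terminal 0;  v ← (G,000)
```

The loop runs at most $1/7$ times in expectation. The *cut value* of a labelling is the probability that $u$ and $v$ get different labels.

**Lemma 5.2.** Every labelling has cut value at least $3/16$ if and only if gate $G$ has value 1.

*Proof.* Consider the correct labelling at a level $j\le G$. As $\sigma$ varies, the labels of the three parents run through $\{0,1\}^3$. Six of these triples have one minority entry, and two have none. So exactly 6 of the 32 choices of $(\sigma,k)$ are cut. The cut value is therefore

$$\tfrac3{16}(1-8^{-G})+8^{-G}\cdot(\text{value of gate }G).$$

This is at least $3/16$ exactly when the gate has value 1.

Now take any other labelling, and let $j_0$ be the first level with an incorrect vertex. Each earlier level has conditional cut probability $3/16$. At level $j_0$ all parents are correct, so at least 7 of the 32 choices are cut. Given $j\ge j_0$, we have $j=j_0$ with probability $7/8$. The cut probability given $j\ge j_0$ is thus at least $49/256>3/16$. ∎

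### 5.2 Cuts as Couplings

*Proof of Theorem 5.1.* Let $s$ toss a fair coin and produce three vertices $u,v,w$.

- On heads, it samples an edge $(u,v)$ as above and lets $w$ be a uniformly chosen endpoint.
- On tails, it sets $w=\mathbf 1$. It sets $u=v=\mathbf 0$ with probability $3/32$, and $u=v=\mathbf 1$ otherwise.

Consider the pRHL judgment

$$\{\top\}\ s\sim s\ \{w_\triangleright\in\{u_\triangleleft,v_\triangleleft\}\},\tag{3}$$

where $\triangleleft$ and $\triangleright$ mark the left and right runs. By the Hall–Strassen theorem [19], it is valid if and only if $\Pr[u,v\in U]\le\Pr[w\in U]$ for every vertex set $U$. Let $\mathrm{cut}(U)$ be the probability that the sampled edge has exactly one endpoint in $U$. Then

$$\Pr[w\in U]-\Pr[u,v\in U]=\tfrac14\,\mathrm{cut}(U)+\tfrac3{64}\big([\mathbf 1\in U]-[\mathbf 0\in U]\big),$$

where the brackets are indicators. This is negative exactly when $\mathbf 0\in U$, $\mathbf 1\notin U$ and $\mathrm{cut}(U)<3/16$. By Lemma 5.2, judgment (3) is valid if and only if gate $G$ has value 1. This proves item 1.

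For item 2, name the vertices by $n$-bit strings. Let $C(w)\in\{0,1\}^K$ list the truth values of "$w_i=\alpha$ and $w_j=\beta$" over all positions $i,j$ and bits $\alpha,\beta$. Pad with zeros so that $K^{1/p}$ is a power of two. Since $p$ is fixed, $K$ stays polynomial.

If $w\notin\{u,v\}$, choose $i,j$ with $w_i\ne u_i$ and $w_j\ne v_j$. The entry indexed by $(i,j,w_i,w_j)$ is then 1 in $C(w)$ and 0 in both $C(u)$ and $C(v)$.

Let $E(u,v)\in\{0,1\}^K$ mark the entries where $C(u)$ and $C(v)$ agree. Run $s$ and output

$$\big(C(u)+C(v),\,E(u,v)\big)\ \text{ if }x=0,\qquad\big(2C(w),\,0\big)\ \text{ if }x=1.$$

The difference between an output of the first kind and one of the second kind has exactly $K$ entries of absolute value 1. Its other nonzero entries have absolute value 2, and there are none exactly when $w\in\{u,v\}$. So the distance is at least $K^{1/p}$, with equality exactly when $w\in\{u,v\}$.

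Every coupling of the outputs lifts to a coupling of the underlying vertices. Hence $W\le K^{1/p}$ if and only if (3) is valid. Keeping the output with probability $K^{-1/p}$ moves the threshold to 1.

For item 3, take $p=1$ and write each entry in unary. ∎

## 6 Upper Bounds

**Proposition 6.1.** Validity of EpRHL judgments is in EXPTIME.

*Proof.* A program is a Markov chain with exponentially many states. For each pair of initial memories, compute the two output sub-distributions by solving linear equations. The existence of the required coupling is then a linear program of exponential bit size. ∎

**Proposition 6.2.** Given an almost surely terminating program $s$, inputs $x,x'$ and an integer $k$, one can compute $W(s(x),s(x'))$ to within $2^{-k}$ in space polynomial in $N+k$.

*Proof.* We use two known results.

- The output probabilities of a Boolean probabilistic program can be computed to polynomially many bits in polynomial space [6, §5.2].
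- Minimum-weight perfect matching in bipartite graphs with polynomially bounded integer weights is in uniform quasi-NC [10], and hence in polylogarithmic space.

There are at most $2^N$ outputs, and their distances are at most $D=2^{O(N)}$. For a power of two $Q$, replace each probability by a non-negative multiple of $1/Q$ that is below it by at most $2/Q$. Put the missing mass on a fixed output. This changes $W$ by at most $2^{N+2}D/Q$. Also round all distances to multiples of $2^{-k-1}$. For a suitable $Q=2^{O(N+k)}$, the total error is at most $2^{-k}$, and the distances in units of $2^{-k-1}$ are at most $Q$.

Split each distribution into $Q$ atoms of equal mass. By Birkhoff's theorem, an optimal coupling is given by a minimum-weight perfect matching between the atoms. Each bit of this matching instance can be recomputed in polynomial space. The matching algorithm itself uses space $(\log Q)^{O(1)}$. ∎

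**Corollary 6.3.**

1. The problem of Theorem 4.1 is PSPACE-complete, both for loop-free and for almost surely terminating programs.
2. For $p\in\{1,\infty\}$, deciding $\mathrm{sens}(s)\le1$ is PSPACE-complete for loop-free programs.
3. With loops, deciding $\mathrm{sens}(s)\le1$ is EXPTIME-complete for the $\ell_1$, $\ell_\infty$ and Hamming distances. So is validity of pRHL and of EpRHL judgments.

*Proof.* Hardness comes from Theorems 4.1 and 5.1. For membership, enumerate the pairs of inputs and apply Propositions 6.1 and 6.2. In item 2, probabilities are multiples of $2^{-N}$ and distances are integers. So $W$ is a multiple of $2^{-N}$, and an approximation within $2^{-N-2}$ determines it. ∎

## 7 Consequences for Program Logics

A proof system is *checkable in* a complexity class if its set of correct (claim, proof) pairs lies in that class.

**Corollary 7.1.**

1. Fix $\gamma>0$. Suppose that a sound system is checkable in CH, and has polynomial-size proofs of $\mathrm{sens}(s)\le1$ for all loop-free $s$ with $\mathrm{sens}(s)\le1-N^{-\gamma}$. Then CH = PSPACE.
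2. Suppose that a sound system is checkable in PSPACE, and has polynomial-size proofs of all valid pRHL judgments on Boolean programs. Then PSPACE = EXPTIME.

*Proof.* Apply the reduction of Theorem 4.1 or 5.1, guess a proof, and check it. Both CH and PSPACE are closed under polynomially bounded existential quantification and under complement. ∎

Item 1 covers side-conditions of the kinds used in EpRHL. For loop-free programs with annotations given by circuits, entailment, bijectivity, path compatibility, and bounds on probabilities and expectations can all be checked in CH. Unless CH = PSPACE, no finite set of sound rules with such side-conditions gives short proofs for all the contracting programs in item 1.

Soundness is a hypothesis here, and the rule [SeqCase] as printed in [3] needs a restriction to meet it. Sample a fair bit $b$, take $b$ as the intermediate and final distance, and continue with `skip`. The transformers $\mathrm{id}$ and 0 are valid in the cases $b=1$ and $b=0$. Averaging them bounds the mean distance, which is $1/2$, by $1/4$. None of our proofs uses this rule.

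## 8 Related Work

Proof methods for expected sensitivity have been extended to loops with random termination times [23] and to a pre-expectation calculus [1]. Avanzini et al. [2] prove a completeness theorem covering pRHL judgments on almost surely terminating programs. Sun, Kulicki and Jiang [20] prove relative completeness without a termination assumption, using arithmetic assertions that quantify over sets of states. These theorems concern the existence of proofs. Corollary 7.1 limits their size when side-conditions are restricted.

The closest classifications are those of differential privacy by Gaboardi, Nissim and Purser [11] and by Bun, Gaboardi and Glinskih [6]. We use their program model. For transport between succinctly described distributions, Taşkesen et al. [21] prove #P-hardness for independent marginals. Ciotinga and Choi [9] prove coNP-hardness of the $\infty$-Wasserstein distance between probabilistic circuits. Their inputs are more restricted than ours, and their lower bounds lie within CH.

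Ben Daniel [5] uses Shen's protocol to prove PSPACE-completeness, with a constant gap, of a distance defined by *causal* couplings. There the order of play is part of the definition, and the unrestricted counterpart is total variation. Theorem 4.1 concerns unrestricted couplings, so the order of play must be created by the program.

Several ingredients have precedents. Carlier, Galichon and Santambrogio [7] show that widely separated coordinate weights force optimal transport towards the triangular Knothe map. Lemma 4.5 uses separation of scales in a related way, on the dual side. Linear relaxations of interactive proofs appear in the study of non-signalling provers [13]. Evaluating a circuit with geometrically decreasing capacities is the idea behind P-completeness of maximum flow [12, 14], and passing to succinct instances follows [16]. Section 5 adapts these ideas to samplable capacities and fixed distances.

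## 9 Conclusion

For finite-state programs with vector outputs, choosing a coupling is harder than computing probabilities, unless complexity classes collapse. It raises the complexity from counting to PSPACE for loop-free programs, even with an inverse-polynomial margin. For exact bounds on programs with loops, it raises the complexity from PSPACE to EXPTIME.

We leave three strengthenings of Theorem 4.1 open: a constant margin, a fixed output dimension, and the Hamming distance on bit strings. Our construction needs both many coordinates and exponentially many distance values. The gap cannot be made arbitrarily large unless CH = PSPACE, since random tree embeddings [8] approximate $W$ within a polynomial factor by a weighted sum of total variation distances.
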